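# Defending Plurality Elections in Polynomial Time with a Constant Factor More Recounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recounting game of Elkind et al. (IJCAI 2019), an attacker alters the tallies of some districts and a defender restores a limited number of them. Computing the defender's best response is hard, and Gowda, Misra and Patel asked whether it can be approximated. We show that it cannot unless P = NP, but that the defender can protect the election without it.

Suppose that an optimal defender with $B$ recounts can secure a winner of a given social welfare against every attack. We give polynomial-time defenders that secure the same with $2B$ recounts under Plurality over Voters and $5B$ recounts under Plurality over Districts, for any number of candidates and binary input. Under Plurality over Voters, $6B$ recounts suffice even without knowledge of the true votes, provided the defender knows how many ballots were altered in each district. Under Plurality over Districts with three candidates we achieve factor 2, which is optimal if random modular subset sum is hard. We also settle the open case of recounting parameterized by the number of candidates: it is W[1]-hard with unary input.

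## 1 Introduction

Recounts are the usual remedy for falsified tallies, and their cost limits how many can be held. Elkind et al. [5] model the situation as a game. An attacker changes votes in a bounded number of districts. A defender then restores at most $B$ districts, aiming for a winner of the highest social welfare, that is, the highest true score. Under *Plurality over Voters* (PV) a candidate's score is its number of votes. Under *Plurality over Districts* (PD) it is the total weight of the districts it carries.

A recount budget is useful only if the defender can work out how to spend it. This is difficult because recounts can backfire. The attacker may move votes among several rivals of the true winner, so that a recount which hurts one rival helps another.

**Known Results.** The defender's problems, PV-Rec and PD-Rec, are NP-complete with three candidates and binary input, and also with unary input [5]. They are polynomial when the input is unary and the number of candidates is fixed, and PD-Rec is polynomial for unweighted districts. The attacker's problem under PD is $\Sigma_2^P$-complete [5]. Gowda, Misra and Patel [9] proved that PV-Rec is W[2]-hard and PD-Rec is W[1]-hard in the defender's budget. They asked whether recounting can be approximated, in the budget or in the quality of the winner, and whether it is FPT in the number of candidates for unary input.

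The closest positive result concerns *regular* attacks, which benefit only one candidate. Against these, a greedy defender achieves half of the optimal welfare [5]. We know of no earlier guarantee for a polynomial-time defender against arbitrary attacks with an unbounded number of candidates, apart from unweighted PD.

**Our Contributions.** We measure a defender against the value of the game. The *guarantee* $g(B)$ of an election is the best candidate such that, against every attack, some recount of at most $B$ districts elects that candidate or a better one. A defender has *factor* $\kappa$ if, for every election, budget $B$ and attack, she recounts at most $\kappa B$ districts and elects a candidate at least as good as $g(B)$. In particular, if $B$ optimally chosen recounts always restore the true winner, then she always restores the true winner.

**Theorem 1.** *There are deterministic polynomial-time defenders with factor 2 under PV and factor 5 under PD. The number of candidates is unrestricted, and votes and weights may be given in binary.*

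The algorithms also explain their failures. Given any set of acceptable winners, they either elect one or construct an attack against which no $B$ recounts could have done so.

The model assumes that the defender knows the true votes before she recounts. Under PV, much less is needed. Call a defender *blind* if she is told only the number of altered ballots in each district, and learns the true tally of an altered district only by recounting it.

**Theorem 2.** *Under PV there is a deterministic polynomial-time blind defender with factor 6, and no deterministic blind defender has a factor below 4. Under PD no deterministic blind defender has a constant factor.*

Under PD, the loss of a constant factor is unavoidable under a standard cryptographic assumption.

**Theorem 3.** *Under PD with three candidates there is a polynomial-time defender with factor 2. Suppose that one with factor $2-\varepsilon$ exists for some fixed $\varepsilon\in(0,1)$, with weights in binary. Then there are a constant $C_0$ and a polynomial-time algorithm that, given a prime $q\ge C_0$ and $t\ge C_0\log q$ independent uniform residues modulo $q$, finds a nonempty subset with sum $0 \bmod q$ with probability at least $1-1/q$.*

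This is the high-density subset sum problem used for hashing by Impagliazzo and Naor [11]. Its solutions solve the short integer solution problem in a cyclic group. For sufficiently large groups, that problem is as hard as worst-case lattice problems [7].

Finally, the benchmark $g(B)$ cannot be replaced by the best response to the attack at hand. The next theorem answers both questions of [9] negatively. Here $n$ is the number of voters and $m$ the number of candidates.

**Theorem 4.** *Fix $\theta,\theta'\ge0$ with $\theta+\theta'<1$, and consider PV or weighted PD with unary input. Given an attack after which $B$ recounts can restore the true winner $a$, it is NP-hard, and W[1]-hard in $m+B$, to find at most $n^{\theta}B$ recounts that elect a candidate of welfare at least $n^{-\theta'}SW(a)$. Moreover, PV-Rec and PD-Rec are W[1]-hard in $m+B$ with unary input.*

**Related Work.** In [3, 14] the defender guards districts before the attack. Wilder and Vorobeychik [13] give the defender an enlarged budget in a game about misinformation. Our benchmark is analogous to hereditary discrepancy, against which Bansal [1] obtained efficient algorithms, although the techniques are unrelated.

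Confirming an outcome by bounding the effect of unexamined ballots is standard in election audits [12]. Hellerstein, Liu and Schewior [10] use such certificates to find a winner by inspecting ballots drawn from known distributions. Our pairwise greedy step is that of [5].

Recounting under PD is a weighted orientation problem related to graph balancing [4], and related orientation problems are known to be hard under small structural parameters [8]. The proof of Theorem 4 uses sums of squares in the manner of Behrend [2].

## 2 Preliminaries

We use the model of [5]. There are $n$ voters in $k$ districts and a set $C$ of $m$ candidates with a tie-breaking order $\succ$. District $i$ has $n_i$ voters and positive integer weight $w_i$, and it gives $v_{ic}$ votes to candidate $c$. Under PV the score of $c$ is its total number of votes. Under PD each district is carried by its plurality winner, and the score of $c$ is the weight of the districts it carries. The highest score wins, and all ties are broken by $\succ$. The social welfare $SW(c)$ is the score of $c$ in the true profile $\mathbf v$.

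An *attack* consists of a set $M$ of at most $B_{\mathcal A}\le k$ districts and a reported profile $\overline{\mathbf v}$. It reassigns at most $\gamma_i$ ballots in each $i\in M$ and none elsewhere. A district with $\gamma_i=0$ is *immutable*. A *recount* is a set $R\subseteq M$ whose districts revert to their true tallies. PV-Rec and PD-Rec ask whether a recount of size at most $B$ elects a given candidate. An *election* comprises all of these data except the attack and $B$.

To dispose of ties, we add to each candidate's overall score a fixed number in $[0,1)$, chosen to be strictly larger for candidates favoured by $\succ$. From now on, scores include this bonus, and $sw(c)$ denotes $SW(c)$ plus the bonus. Different candidates never have equal scores. Candidate $c$ is *better* than $d$ if $sw(c)>sw(d)$, which is the defender's preference in [5].

Our informed defenders work with a nonempty *target set* $S\subseteq C$. Candidates outside $S$ are *outsiders*. A *witness* for $(S,B)$ is an attack against which no recount of size at most $B$ elects a member of $S$.

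**Proposition 5.** *Suppose that a polynomial-time procedure, given an election, an attack, $S$ and $B$, returns either a witness for $(S,B)$ or a recount of size at most $\kappa B$ that elects a member of $S$. Then there is a polynomial-time defender with factor $\kappa$.*

*Proof.* For $j=1,\dots,m$, run the procedure with $S$ equal to the $j$ best candidates, and use the first recount returned. No witness exists when $S$ is the set of candidates at least as good as $g(B)$. So a recount is returned for this set or a smaller one. ∎

## 3 Plurality over Voters (PV)

Fix an attack $(M,\overline{\mathbf v})$ and a target set $S$. Let
$$\ell_{ic}=\max\{0,\,v_{ic}-\overline v_{ic}\},\qquad \Gamma_i=\sum_{c}\ell_{ic}\le\gamma_i .$$
Thus $\Gamma_i$ is the *number of altered ballots* in district $i$, and $\ell_{ic}$ of them were taken from $c$. For a set $E$ of districts, write $\ell_c(E)$ and $\Gamma(E)$ for the corresponding sums. After a recount $R$, the score of $c$ lies between
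$$\mathrm{lo}_c(R)=sw(c)-\ell_c(M\setminus R)\quad\text{and}\quad \mathrm{hi}_c(R)=\mathrm{lo}_c(R)+\Gamma(M\setminus R).$$
As $R$ grows, $\mathrm{lo}_c$ does not decrease and $\mathrm{hi}_c$ does not increase.

We say that $R$ *excludes* an outsider $c$ if $\mathrm{lo}_s(R)>\mathrm{hi}_c(R)$ for some $s\in S$. Equivalently,
$$\sum_{i\in M\setminus R}x_i<sw(s)-sw(c),\qquad\text{where } x_i=\Gamma_i-\ell_{ic}+\ell_{is}\ge 0. \tag{1}$$
Exclusion persists when $R$ is enlarged. A recount that excludes every outsider elects a member of $S$.

The idea is as follows. The attacker could have given all the altered ballots to any single outsider, so a budget that withstands every attack can exclude each outsider separately. Combining these recounts appears to cost a factor of $m$. However, each altered ballot was taken from only one candidate, and this lets two of the recounts do the work of all.

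**Lemma 6.** *For any outsider $c$, we can find in polynomial time either a recount of size at most $B$ that excludes $c$, or a witness for $(S,B)$.*

*Proof.* For each $s\in S$, test (1) with $R$ equal to the $\min\{B,|M|\}$ districts of largest $x_i$. If all tests fail, then no recount of size at most $B$ excludes $c$.

In that case, consider the attack on $M$ that reports $v_{id}-\ell_{id}$ votes for each $d\neq c$ and $v_{ic}-\ell_{ic}+\Gamma_i$ votes for $c$. It reassigns $\Gamma_i-\ell_{ic}\le\gamma_i$ ballots in district $i$, so it is legal. After a recount $R$ of this attack, $c$ has score $\mathrm{hi}_c(R)$ and each $s\in S$ has score $\mathrm{lo}_s(R)$. Any recount that elects a member of $S$ therefore excludes $c$, so the attack is a witness. ∎

**Lemma 7.** *Suppose that $S\ne C$ and that, for every outsider $c$, a recount $R_c$ excludes $c$. Choose outsiders $c$ and $f$, possibly equal, that maximize $\mathrm{lo}_f(R_c)$. Then $U=R_c\cup R_f$ excludes every outsider.*

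*Proof.* The set $U$ contains $R_f$, so it excludes $f$. Let $h\neq f$ be an outsider, and put $E=U\setminus R_f$. The choice of $c$ and $f$ gives
$$\mathrm{lo}_h(R_f)\le \mathrm{lo}_f(R_c)\le \mathrm{lo}_f(U)=\mathrm{lo}_f(R_f)+\ell_f(E).$$
Since $h\ne f$, we have $\ell_f(E)+\ell_h(E)\le\Gamma(E)$. Hence
$$\begin{aligned}
\mathrm{hi}_h(U)&=\mathrm{lo}_h(R_f)+\ell_h(E)+\Gamma(M\setminus U)\\
&\le \mathrm{lo}_f(R_f)+\Gamma(E)+\Gamma(M\setminus U)=\mathrm{hi}_f(R_f).
\end{aligned}$$
Some $s\in S$ satisfies $\mathrm{hi}_f(R_f)<\mathrm{lo}_s(R_f)\le\mathrm{lo}_s(U)$. So $U$ excludes $h$. ∎

Lemmas 6 and 7 provide the procedure of Proposition 5 with $\kappa=2$, the case $S=C$ being trivial. This proves Theorem 1 for PV. They also let us estimate the necessary budget before any attack takes place.

**Proposition 8.** *Let $\rho$ be the least budget with which the true winner $a$ can be restored after every attack under PV. A number $\beta$ with $\beta\le\rho\le2\beta$ can be computed in polynomial time.*

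*Proof.* For $c\ne a$, let $\lambda_{ic}=\min\{\gamma_i,n_i-v_{ic}\}+\min\{\gamma_i,v_{ia}\}$. The attacker can raise the lead of $c$ over $a$ by $\lambda_{ic}$ in district $i$, by moving as many ballots as possible to $c$ and taking those of $a$ first. Rank the values $\lambda_{ic}$ in decreasing order. Let $\beta_c\ge0$ be the least integer such that the values ranked $\beta_c+1,\dots,B_{\mathcal A}$ sum to less than $sw(a)-sw(c)$. Put $\beta=\max_c\beta_c$.

Attacking the $B_{\mathcal A}$ highest-ranked districts in this way shows that $\rho\ge\beta_c$. Conversely, take any attack and let $S=\{a\}$. Then $x_i\le\lambda_{ic}$ in (1), so the at most $\beta$ districts of $M$ with largest $\lambda_{ic}$ exclude $c$. Lemma 7 gives $\rho\le2\beta$. ∎

We turn to the blind defender. She knows $\overline{\mathbf v}$, $B$ and the numbers $\Gamma_i$, and she learns the values $\ell_{ic}$ when she recounts district $i$. She knows neither the true winner nor anyone's welfare. Since a further recount may unseat a good candidate, her main difficulty is deciding when to stop.

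Discard the districts with $\Gamma_i=0$, and number the rest so that $\Gamma_1\ge\dots\ge\Gamma_r\ge1$. The defender recounts them in this order. Let $c_j$ be the winner after $j$ recounts, and define the *credit* of a candidate $c$ as
$$\mathrm{cr}_c(j)=\sum_{i\le j}\Bigl(1-\frac{\ell_{ic}}{\Gamma_i}\Bigr).$$
She stops at the first $j\ge0$ for which $\mathrm{cr}_{c_j}(j)\ge2B$, or $j=6B$, or $j=r$. We will show that a bad candidate cannot lead once it has this much credit, and cannot keep the lead for long while avoiding credit.

**Lemma 9.** *This defender has factor 6.*

*Proof.* Let $S$ be the set of candidates at least as good as $g(B)$. Let $J$ be the stopping time, and suppose that $c=c_J$ is an outsider. Then $J<r$, because $c_r$ is the true winner. There is no witness for $(S,B)$, so Lemma 6 gives $s\in S$ and a set $Q$ with $|Q|\le B$ that satisfy (1).

Let $y_i=(\overline v_{ic}-v_{ic})-(\overline v_{is}-v_{is})$. The difference $\overline v_{ic}-v_{ic}$ is at most $\Gamma_i$ when $\ell_{ic}=0$, and it equals $-\ell_{ic}$ otherwise. Writing $[\cdot]$ for an indicator, we obtain
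$$y_i\le x_i-\Gamma_i\,[\ell_{ic}>0],\qquad \Gamma_i-\ell_{ic}\le x_i\le2\Gamma_i. \tag{2}$$
Whenever $c_j=c$, we have $sw(c)-sw(s)+\sum_{i>j}y_i>0$. Together with (1), this gives
$$\sum_{i>j}y_i-\sum_{i\notin Q}x_i>0. \tag{3}$$

**Case 1: $\mathrm{cr}_c(J)\ge2B$.** Let $b$ be the number of $i\in Q$ with $i\le J$. By (2), the left side of (3) at $j=J$ is at most
$$\sum_{i\in Q,\ i>J}x_i-\sum_{i\notin Q,\ i\le J}x_i\ \le\ 2\Gamma_{J+1}(B-b)-\Gamma_{J+1}(2B-b)\ \le\ 0,$$
a contradiction.

**Case 2: $J=6B$ and $\mathrm{cr}_c(J)<2B$.** Put $\sigma_i=\ell_{ic}/\Gamma_i\in[0,1]$. Then $\sum_{i\le J}\sigma_i>4B$. Let $j_0$ be least such that $c_j=c$ for all $j_0\le j\le J$. We bound the sum up to $j_0$ and after $j_0$ separately.

If $j_0>0$, then $e=c_{j_0-1}$ differs from $c$, so $\sigma_i\le1-\ell_{ie}/\Gamma_i$ for all $i$. The defender did not stop at time $j_0-1$, so $\sum_{i<j_0}\sigma_i\le\mathrm{cr}_e(j_0-1)<2B$. Thus, whether or not $j_0=0$,
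$$\sum_{i\le j_0}\sigma_i<2B+1. \tag{4}$$

Next let $\zeta_i=2[i\in Q]-[\ell_{ic}>0]$ and $Z(t)=\sum_{i\le t}\zeta_i$. By (2), $y_i-[i\notin Q]\,x_i\le\Gamma_i\zeta_i$. Set $\Gamma_{r+1}=0$. For each $j_0\le j\le J$, inequality (3) and summation by parts give
$$0<\sum_{i>j}\Gamma_i\zeta_i=\sum_{t>j}(\Gamma_t-\Gamma_{t+1})\bigl(Z(t)-Z(j)\bigr).$$
So each such $j$ has some $t>j$ with $Z(t)>Z(j)$. The maximum of $Z$ on $\{j_0,\dots,r\}$ is therefore attained at some $t>J$, and $Z(t)>Z(j_0)$.

It follows that fewer than $2|Q|\le 2B$ indices $i\in(j_0,t]$ have $\ell_{ic}>0$. Hence $\sum_{j_0<i\le J}\sigma_i\le2B-1$. Adding (4) gives $\sum_{i\le J}\sigma_i<4B$, a contradiction. ∎

**Lemma 10.** *No deterministic blind defender has a factor below 4 under PV.*

*Proof.* Fix $B\ge1$ and candidates $a\succ c\succ d$. There are $5B-1$ districts with two voters each and $\gamma_i=1$, and $B_{\mathcal A}=5B-1$. The true votes are $(c,c)$ in $2B-1$ districts, $(d,d)$ in $2B$ districts, and $(a,d)$ in $B$ districts. An immutable district with votes for $a$ and $c$ ensures that $SW(c)>10B$ and $SW(a)=SW(c)+2B$.

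After any attack, recounting the attacked districts of type $(a,d)$ restores $a$. Indeed, $a$ then loses no votes, $c$ gains at most $2B$, and $d$ has fewer than $10B$. So $g(B)=a$.

Now let all $5B-1$ districts report $(c,d)$. They all have $\Gamma_i=1$ and look identical to the defender, and $c$ leads $a$ by one vote. Assign the types so that her first $2B-1$ recounts reveal $(c,c)$ and her next $2B$ reveal $(d,d)$. Each recount of the first kind raises the lead of $c$ by one, and each of the second kind lowers it by one. She therefore needs at least $4B-1$ recounts, and $B$ is arbitrary. ∎

We close this section by proving Theorem 4. The reduction is from Multi-Colored Clique, which is NP-hard and W[1]-hard in the number $t$ of color classes [6]. A recount will transfer votes from one rival to another, and the true winner will be restored only if the transfers leave all rivals exactly level. Every district will be unanimous and have weight equal to its size, so the construction serves PV and PD at once.

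*Proof of Theorem 4.* Let $G$ have vertices $1,\dots,N$ and color classes $V_1,\dots,V_t$, where $3\le t\le N$. Put
$$P=2tN^3,\qquad \varphi(u)=P+u+tNu^2,\qquad Y=5tPN^2.$$
Then $P<\varphi(u)<2P$. Suppose that two lists of vertices have the same length, at most $t-1$, and the same $\varphi$-sum. Reducing modulo $tN$ shows that they have the same sum, and hence the same sum of squares.

**Candidates:** There is a special candidate $a$, who is first in $\succ$. The *rivals* are $p_{ij}$ for $1\le i<j\le t$, $q_i$ for $1\le i\le t$, and $z$. Their *excesses* are
$$\mathrm{ex}(p_{ij})=3Y,\qquad \mathrm{ex}(q_i)=-(t-2)Y,\qquad \mathrm{ex}(z)=-\Bigl(\tbinom t2+t\Bigr)Y,$$
and these sum to zero.

**Transfers:** We define the following weighted arcs between rivals.

1. For $i<j$, $h\in\{i,j\}$ and $u\in V_h$, a transfer from $p_{ij}$ to $q_h$ of weight $Y+\varphi(u)$.
2. For $i<j$ and each edge $uv$ between $V_i$ and $V_j$, a transfer from $p_{ij}$ to $z$ of weight $Y-\varphi(u)-\varphi(v)$.
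3. For each $i$ and $u\in V_i$, a transfer from $q_i$ to $z$ of weight $Y+(t-1)\varphi(u)$.

A set of transfers is *balanced* if, at every rival, its outgoing weight minus its incoming weight equals the excess. Let $B=3\binom t2+t$. Let $W$ be the total weight of all transfers plus the sum of the absolute values of the excesses.

Choose a constant integer $D\ge3/(1-\theta-\theta')$, and put $\alpha=\lceil\theta D\rceil+1$ and $\beta=D-1-\alpha\ge\theta'D$. Set
$$X=3mWB,\qquad K=X^\alpha,\qquad H=X^\beta,\qquad \Lambda=HKW.$$

**Districts:** A transfer of weight $w$ from $c$ to $d$ becomes a district of $Kw$ voters who vote for $d$ and are reported for $c$. For each rival $c$, we add single-voter districts that vote for $a$ and are reported for $c$, until the reported total of $c$ is $\Lambda+K\,\mathrm{ex}(c)$. This is possible because $\Lambda\ge KW$. One unaltered district gives $\Lambda$ votes to $a$. We take $\gamma_i=w_i=n_i$ and $B_{\mathcal A}=k$.

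There are $n=m\Lambda\le X^D$ voters, which is polynomial in $N$. We have $n^\theta B\le K/3$ and $n^{\theta'}\le H$. Also $SW(a)\ge\Lambda$, while each rival has welfare below $KW=\Lambda/H$. Both $m$ and $B$ depend only on $t$.

**Forward Direction.** Given a multi-colored clique, take the $B$ transfers defined by its vertices and edges, where transfers of types 1 and 3 are taken for the clique vertex of the relevant class. They balance every $p_{ij}$ and $q_i$, and therefore $z$. Recounting them leaves every candidate with $\Lambda$ votes, so $a$ wins.

**Reverse Direction.** Suppose that a recount of size at most $n^\theta B$ elects a candidate of welfare at least $n^{-\theta'}SW(a)$. That candidate must be $a$. If the recounted transfers were not balanced, some rival would retain an excess of at least one, and hence at least $\Lambda+K-K/3$ votes. But $a$ has at most $\Lambda+K/3$ votes. So the transfers are balanced.

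There are at most $2N^2$ transfers, and each weight deviates from $Y$ by at most $2tP$. Any signed sum of deviations is thus smaller than $Y$ in absolute value. In each balance equation, the multiples of $Y$ and the deviations must therefore balance separately.

Consequently $p_{ij}$ sends exactly three transfers, whose deviations sum to zero. Positive deviations lie in $(P,2P)$ and negative ones in $(-4P,-2P)$, so two are positive and one is negative. This gives $\varphi(u')+\varphi(v')=\varphi(u)+\varphi(v)$ for an edge $uv$ between $V_i$ and $V_j$. Equality of sums and of sums of squares forces $\{u',v'\}=\{u,v\}$. So $p_{ij}$ sends one transfer to each of $q_i$ and $q_j$, and the two corresponding vertices are adjacent.

Each $q_i$ now receives $t-1$ transfers, corresponding to vertices $u_1,\dots,u_{t-1}$. It must therefore send exactly one, corresponding to some $v_i\in V_i$. The deviations give $\sum_h u_h=(t-1)v_i$ and $\sum_h u_h^2=(t-1)v_i^2$, so $\sum_h(u_h-v_i)^2=0$. Hence every $u_h$ equals $v_i$, and $v_1,\dots,v_t$ form a clique.

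Taking $\theta=\theta'=0$ gives the statement about PV-Rec and PD-Rec. ∎

## 4 Plurality over Districts (PD)

Under PD the attacker cannot generally redirect his gains, since a district may be within reach of only one challenger. He can, however, leave any of the attacked districts alone, and we build our witnesses in this way.

Represent the attack as a directed multigraph on $C$. Each district whose winner changed is an arc of weight $w_i$ from its true winner to its reported winner. Let $A$ be the set of arcs, and let $\mathrm{in}(c)$ and $\mathrm{out}(c)$ be the arcs entering and leaving $c$. When exactly the changes in $F\subseteq A$ are in force, $c$ has score
$$sc_F(c)=sw(c)+w(F\cap\mathrm{in}(c))-w(F\cap\mathrm{out}(c)).$$
Every subset of $A$ describes a legal attack, and a recount deletes arcs.

The algorithm first finds the highest score to which $B$ recounts can lift a member of $S$. It then pushes the outsiders below that score greedily. Recounting an arc into one outsider may lift another, so a long chain of recounts can result. We show that in this event the attacker could have made a quarter of the chain necessary at once.

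**Lemma 11.** *In polynomial time, we can find either a recount of size at most $5B$ that elects a member of $S$, or a witness for $(S,B)$.*

*Proof.* For $s\in S$, let $P_s$ consist of the $B$ heaviest arcs leaving $s$, or all of them if there are fewer. Let $T=\max_{s\in S}sc_{A\setminus P_s}(s)$, attained at $s^*$. No recount of size at most $B$ lifts a member of $S$ above $T$. Removing arcs between outsiders does not affect the scores in $S$, which gives the following criterion.

> $(\ast)$ Let $D\subseteq A$ consist of arcs between outsiders. Suppose that, for every $Q\subseteq A\setminus D$ with $|Q|\le B$, some outsider $c$ has $sc_{A\setminus(D\cup Q)}(c)>T$. Then the attack $A\setminus D$ is a witness.

Start with $R=\emptyset$. While some outsider $c$ has $sc_{A\setminus R}(c)>T$, add to $R$ a heaviest arc of $\mathrm{in}(c)\setminus R$. Stop if there is no such arc. The process takes at most $|A|$ steps, and every arc of $R$ enters an outsider.

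**Case 1: the process gets stuck at $c$.** Then $\mathrm{in}(c)\subseteq R$. Put $D=R\cap\mathrm{out}(c)$. For every $Q$, we have $sc_{A\setminus(D\cup Q)}(c)\ge sc_{A\setminus R}(c)>T$. By $(\ast)$, the attack $A\setminus D$ is a witness.

**Case 2: the process finishes with $|R|\le4B$.** Recount $R\cup P_{s^*}$. No arc of $R$ enters $s^*$, so $s^*$ has score at least $T$. No arc of $P_{s^*}$ leaves an outsider, so every outsider has score at most $T$. Scores are distinct, so the winner belongs to $S$.

**Case 3: the process finishes with $|R|>4B$.** Place each outsider in a set $X$ independently with probability $1/2$. Each arc of $R$ enters $X$ from $C\setminus X$ with probability at least $1/4$. By the method of conditional expectations, we can find a set $X$ that more than $B$ arcs of $R$ enter from $C\setminus X$.

Let $D$ be the set of arcs of $R$ whose tail is in $X$. These are arcs between outsiders. Take any $Q\subseteq A\setminus D$ that leaves every outsider with score at most $T$ under the attack $A\setminus D$. We claim that
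$$|(D\cup Q)\cap\mathrm{in}(c)|\ge|R\cap\mathrm{in}(c)|\qquad\text{for all }c\in X. \tag{5}$$

Suppose that (5) fails at $c$, and let $r=|R\cap\mathrm{in}(c)|\ge1$. Let $R'$ be the value of $R$ just before the last arc entering $c$ was added, so that $sc_{A\setminus R'}(c)>T$. The set $R'\cap\mathrm{in}(c)$ consists of $r-1$ heaviest arcs entering $c$, while $D\cup Q$ contains at most $r-1$ arcs entering $c$. Hence
$$w\bigl((D\cup Q)\cap\mathrm{in}(c)\bigr)\le w\bigl(R'\cap\mathrm{in}(c)\bigr).$$
Also $R'\cap\mathrm{out}(c)\subseteq D$. Together these give $sc_{A\setminus(D\cup Q)}(c)\ge sc_{A\setminus R'}(c)>T$, contrary to the choice of $Q$. This proves (5).

Summing (5) over $c\in X$ shows that $|Q|$ is at least the number of arcs of $R\setminus D$ with head in $X$. These are exactly the arcs of $R$ that enter $X$ from $C\setminus X$, so $|Q|>B$. By $(\ast)$, the attack $A\setminus D$ is a witness. ∎

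With Proposition 5, this completes the proof of Theorem 1. We next prove the two parts of Theorem 3.

**Proposition 12.** *Under PD with three candidates there is a polynomial-time defender with factor 2.*

*Proof.* We supply the procedure of Proposition 5. The lead of one candidate over another is additive over arcs, so sorting finds a recount of size at most $B$ that minimizes it. If there is only one outsider, do this for each member of $S$. Either some member beats the outsider, or the given attack is a witness.

Now let $S=\{a\}$. For each outsider $c$, consider the attack $A_c=A\setminus(\mathrm{out}(c)\cup\mathrm{in}(a))$. Either it is a witness, or we find $R_c$ of size at most $B$ after which $a$ beats $c$ under $A_c$. For every $R\supseteq R_c$,
$$sc_{A\setminus R}(c)\le sc_{A_c\setminus R_c}(c)<sc_{A_c\setminus R_c}(a)\le sc_{A\setminus R}(a).$$
The union of the two sets $R_c$ therefore elects $a$. ∎

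For the lower bound, two rivals exchange districts, and the true winner is restored only if the unrecounted exchanges cancel exactly. An optimal defender must find cancellations whichever districts the attacker selects. We therefore need zero sums in every large subfamily of a random family.

**Lemma 13.** *For every $\eta\in(0,1)$ there is a constant $C_0$ with the following property. Let $q\ge C_0$ be prime, let $t\ge C_0\log q$, and let $u_1,\dots,u_t$ be independent and uniform in $\{1,\dots,q\}$. With probability at least $1-1/q$, every $I\subseteq\{1,\dots,t\}$ with $|I|\ge\eta t$ has a nonempty subset $Z$ with $\sum_{i\in Z}u_i\equiv0\pmod q$.*

*Proof.* Fix $\xi\not\equiv0 \pmod q$. Call $i$ *bad for $\xi$* if $\xi u_i/q$ is at distance less than $\eta/16$ from an integer. This has probability at most $\eta/8+1/q\le\eta/4$. By the Chernoff bound, at least $\eta t/2$ indices are bad with probability at most $e^{-\eta t/12}$. For large $C_0$, a union bound shows that, with probability at least $1-1/q$, every nonzero $\xi$ has fewer than $\eta t/2$ bad indices.

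Assume this event, and put $\omega=e^{2\pi\sqrt{-1}/q}$. An index that is not bad for $\xi$ satisfies $|1+\omega^{\xi u_i}|\le2\cos(\pi\eta/16)$. The number of subsets of $I$ with sum zero modulo $q$ is therefore
$$\frac1q\sum_{\xi=0}^{q-1}\prod_{i\in I}\bigl(1+\omega^{\xi u_i}\bigr)\ \ge\ \frac{2^{|I|}}q\Bigl(1-q\cos(\pi\eta/16)^{\eta t/2}\Bigr)\ \ge\ \frac{2^{|I|}}{2q}\ >\ 1,$$
again for large $C_0$. So one of these subsets is nonempty. ∎

*Proof of Theorem 3.* The upper bound is Proposition 12. For the lower bound, suppose that a polynomial-time defender has factor $2-\varepsilon$. Put $\eta=\varepsilon/4$ and $h=\lceil\eta t\rceil$. Take $C_0$ from Lemma 13, large enough that $h\le\varepsilon t/2$. Represent the given residues by $u_1,\dots,u_t\in\{1,\dots,q\}$, and assume the conclusion of the lemma.

**Candidates:** The candidates are $a$, $b$ and $p$, and we list votes in this order.

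**Districts:** For each $i$ there is a *residue district* with weight $2u_i$ and votes $(0,3,2)$. There are also $t$ *modulus districts* with weight $2q$ and votes $(0,2,3)$. All of these have $\gamma_i=1$, and $B_{\mathcal A}=2t$. Three immutable districts make $SW(b)=SW(p)=\Lambda$ and $SW(a)=\Lambda+1$, where $\Lambda=2tq+1$.

**Voting Outcomes:** An attack can flip residue districts from $b$ to $p$ and modulus districts from $p$ to $b$. It cannot give any district to $a$. All of these weights are even, so $a$ wins exactly when the flipped, unrecounted districts of the two kinds have equal total weight.

**Forward Direction.** We show that $g(B)=a$ for $B=t+h$. Consider any attack, and repeat the following step while at least $h$ flipped districts of each kind are unmarked. Among $h$ unmarked flipped residue districts, choose a nonempty set $Z$ with $\sum_{i\in Z}u_i=jq$ for an integer $j$. Then $1\le j\le h$. Mark $Z$ together with $j$ unmarked flipped modulus districts.

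At the end, the marked districts of the two kinds have equal weight, and fewer than $t+h$ flipped districts are unmarked. Recounting the unmarked ones restores $a$.

**Reverse Direction.** Run the defender with budget $B$ on the attack that flips all $2t$ districts. She restores $a$ using at most
$$(2-\varepsilon)(1+\varepsilon/2)\,t<2t$$
recounts. The flipped districts that she leaves alone form a nonempty set in which the two kinds have equal weight. Its residue districts give a nonempty subset with sum zero modulo $q$. ∎

It remains to prove the last claim of Theorem 2.

**Proposition 14.** *Under PD no deterministic blind defender has a constant factor, even if she is told which districts changed hands.*

*Proof.* The candidates are $a,c,d,e$, with $a\succ c$. There are $r$ districts of weight one with $\gamma_i=1$, and $B_{\mathcal A}=r$. Listing the votes of $(a,d,e)$, one *special* district has true tally $(3,2,2)$ and the others have $(2,2,3)$. Two immutable districts give weight $r+1$ to $a$ and weight $r+2$ to $c$.

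Candidate $c$ cannot carry any of the $r$ districts, and $d$ and $e$ never collect weight above $r$. Recounting the special district, if it was attacked, therefore restores $a$. So $g(1)=a$.

Now let all $r$ districts report $(2,3,2)$. Each has changed hands and has one altered ballot, so they look identical. Candidate $a$ wins only if the special district is recounted, and it can be the last one that the defender would try. She thus needs $r$ recounts, and $r$ is arbitrary. ∎

## 5 Concluding Remarks

Responding optimally to a given attack is hard even approximately, under both rules. Nevertheless, the worst-case protection that $B$ optimal recounts provide is available in polynomial time with $2B$ recounts under PV and $5B$ under PD. Under PV it is available with $6B$ recounts to a defender who knows only how many ballots were altered in each district.

We have determined the best factor only for PD with three candidates, and there only under the subset sum assumption. Under that assumption the best factor for general PD lies between 2 and 5. For deterministic blind defenders under PV it lies between 4 and 6. For informed defenders under PV we have no lower bound above 1, and it would be interesting to know whether $1+\varepsilon$ is achievable. Recounts whose cost depends on the district, and randomized blind defenders, are natural further directions.
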